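# On Feedback Codes with a Universal Expected Stopping Time: Haroutunian's Exponent Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the reliability function of a discrete memoryless channel $W$ with noiseless feedback when the expected decoding time must be at most $n$ on *every* discrete memoryless channel with the same alphabets. For every $W$ and every positive rate below capacity, it equals Haroutunian's exponent $E_{\rm H}$. This exponent was introduced in 1977 as an upper bound for block codes with feedback, and block codes cannot attain it where it exceeds the sphere-packing exponent. More generally, if the expected decoding time is at most $n$ on $W$ and at most $\kappa n$ on all other channels, the optimal exponent is $\min\{E_{\rm B}(R),\kappa E_{\rm H}(R/\kappa)\}$, where $E_{\rm B}$ is Burnashev's exponent. If feedback is used only for stopping and $\kappa=1$, the optimal exponent is the sphere-packing exponent at all rates. The same method solves binary quantum hypothesis testing with an expected number of copies bounded for every state. There the optimal symmetric exponent is the log-Euclidean Chernoff divergence, which exceeds the quantum Chernoff exponent for non-commuting full-rank states.

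## I. INTRODUCTION

Over a discrete memoryless channel (DMC) $W$ with noiseless feedback, a random decoding time greatly improves reliability. Block codes of rate $R$ have an error exponent of at most the sphere-packing exponent $E_{\rm sp}(R)$, without feedback [1] or with it [2]. At low rates they can fall short of it [3]; see [4] for recent work on this problem. If only the mean decoding time is limited, the optimal exponent rises to Burnashev's $E_{\rm B}(R)$ [5], [6]. That mean, however, is computed under $W$. A block code stops on time on every channel, while a retransmission scheme designed for $W$ may run far longer on a different one.

For classification with training data, Hsu, Li and Wang [7] studied a constraint between these two: the expected stopping time must be at most $n$ whatever the underlying distributions are. They showed that sequentiality still helps, and that the optimal exponents are Rényi divergences. Their test stops once the observed types match one of the hypotheses. Li and Wang [8] extended the theory to composite hypotheses. In statistics, bounding the worst-case expected sample size is the Kiefer–Weiss problem [9], [10]. This paper asks for the reliability function of a channel under the same constraint.

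The answer is an old formula. Haroutunian [11] showed that block codes with feedback have exponent at most
$$E_{\rm H}(R)=\inf_{V:\,C(V)<R}\ \max_x D(V_x\|W_x).$$
For asymmetric channels this is typically larger than $E_{\rm sp}(R)$. It also appears in converse bounds for fixed delay [12], [13]. For block codes, the gap is now known to be a weakness of the proof [2]. We know of no earlier coding theorem that attains $E_{\rm H}$ where it exceeds $E_{\rm sp}$.

The closest work on coding concerns variable-length codes for unknown channels [14], [15]. There the code must be reliable over a family of channels, and its decoding time is allowed to grow as the channel gets worse. Almost-fixed-length codes [16] control the tail of the decoding time, but under $W$. Neither line of work asks for the best exponent under a single mean delay valid for all channels.

Our contributions are as follows. First, we prove that $E_{\rm H}(R)$ is exactly the reliability function under expected-stopping-time universality, for every DMC and every $0<R<C(W)$. We also find the whole trade-off between this constraint and Burnashev's. The main new step is Lemma 1. It shows that any channel too close to $W$ to be rejected has enough spare capacity to deliver the message and confirm it.

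Second, we show that with stop feedback alone the reliability function is $E_{\rm sp}(R)$ at all rates. The achievability here is a short consequence of the packing lemma. Together, the two results identify $E_{\rm H}-E_{\rm sp}$ as the exact value of letting the encoder adapt to the outputs.

Finally, we apply the method to quantum hypothesis testing. Here too, a change-of-measure bound that is loose at fixed length becomes exact.

*Notation:* Logarithms are natural. The alphabets $\mathcal X,\mathcal Y$ are finite, and $\mathcal V$ is the compact set of all channels between them, with $\|V-V'\|=\max_x\|V_x-V'_x\|_1$. For an input distribution $P$, the joint and output distributions are $P\times V$ and $PV$, and $D(V\|W|P)=\sum_xP(x)D(V_x\|W_x)$. Mutual information and capacity are $I(P,V)$ and $C(V)$.

## II. PROBLEM FORMULATION

*Definition 1 (Sequential Code):* A sequential code $\Phi$ with $M$ messages consists of

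- deterministic encoders $X_k=f_k(m,Y^{k-1})$, for $k\ge1$ and $m\in\{1,\dots,M\}$;
- a stopping time $\tau$ of the outputs $Y_1,Y_2,\dots$;
- a decision $\delta\in\{1,\dots,M\}$ determined by $Y^\tau$.

It is a *stop-feedback* code if each $f_k$ depends only on $m$.

Write $\mathbb P_{V,m}$ and $\mathbb E_{V,m}$ for probability and expectation when message $m$ is sent over $V$. The error probability on the nominal channel $W$ is
$$\pi(\Phi,W)=\frac1M\sum_m\mathbb P_{W,m}\{\delta\ne m\}.$$
Given $n\in\mathbb N$ and $\kappa\in[1,\infty)$, we require that for every message $m$,
$$\mathbb E_{W,m}[\tau]\le n\qquad\text{and}\qquad \mathbb E_{V,m}[\tau]\le\kappa n\quad\text{for all }V\in\mathcal V. \tag{1}$$
The case $\kappa=1$ is the expected-stopping-time universality constraint of [7], with messages in place of hypotheses.

*Definition 2 (Reliability Function):* A family $\{\Phi_n\}$ has rate $R$ if $\liminf_n\frac1n\log M_n\ge R$. Its error exponent is
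$$e(W)=\liminf_{n\to\infty}\frac{-\log\pi(\Phi_n,W)}{n}.$$
$E^*(R,\kappa)$ is the supremum of $e(W)$ over families of rate $R$ that satisfy (1) for all large $n$. $E^*_{\rm stop}(R)$ is the same supremum over stop-feedback codes with $\kappa=1$.

*Remark 1:* As in the Kiefer–Weiss problem, the code may depend on $W$, and errors are measured under $W$. On other channels it need only stop on time.

## III. PRELIMINARIES

For $V\in\mathcal V$, let
$$\Delta(V)=\max_xD(V_x\|W_x),\qquad K(V)=\max_{a,a'}D(V_a\|W_{a'}).$$
We identify a distribution $Q$ on $\mathcal Y$ with the channel whose rows all equal $Q$. Thus $\Delta(Q)=\max_bD(Q\|W_b)$ and $K(V)=\max_a\Delta(V_a)$.

*Definition 3 (Classical Exponents):* For $R>0$,
$$E_{\rm H}(R)=\inf_{V:\,C(V)<R}\Delta(V),\qquad E_{\rm sp}(R,P,W)=\inf_{V:\,I(P,V)<R}D(V\|W|P),$$
and $E_{\rm sp}(R)=\sup_PE_{\rm sp}(R,P,W)$. For $R<C(W)$,
$$E_{\rm B}(R)=K(W)\Big(1-\frac{R}{C(W)}\Big).$$

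Infinite values are allowed. $E_{\rm H}$ and $E_{\rm sp}$ are often defined with "$\le R$". By convexity, the two conventions agree except possibly at the one rate where the exponent jumps to infinity.

A constant channel has capacity zero. Hence, for $E<E_{\rm H}(R)$,
$$\Delta(V)\le E\ \Rightarrow\ C(V)\ge R,\qquad \Delta(Q)>E\ \text{ for all }Q,\qquad K(V)>E\ \text{ for all }V. \tag{2}$$

### A. Variable-Length Coding

*Proposition 1 (Burnashev [5]):* Let $0<R<C(W)$. Among families of rate $R$ whose expected decoding time on $W$ is at most $n$, the optimal exponent is $E_{\rm B}(R)$.

### B. Fixed-Length Universal Codebooks

The empirical mutual information of two sequences is the mutual information of their joint type.

*Proposition 2 ([17, Lemma 10.1]):* Let $0<r<t<H(P)$. For all large $k$ there are $\lceil e^{kr}\rceil$ codewords $u(i)\in\mathcal X^k$ of a common type $P_k$, with $P_k\to P$, that have the following property. For every $V\in\mathcal V$ and every $i$, when $u(i)$ is sent over $V$, the probability that some other codeword has empirical mutual information at least $t$ with the output is at most $e^{-k(t-r)/4}$.

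This is the packing lemma at rate $(r+t)/2$, summed over the polynomially many conditional types.

## IV. MAIN RESULTS

We describe each code and then state its optimality. The converse parts are proved in Section V, and the achievability parts in the Appendix.

### A. Full Feedback

Fix a tolerance $\eta>0$. A pair $(u^k,y^k)$ *matches* $P\times V$ if its joint type is within $\ell_1$ distance $2\eta$ of $P\times V$. Likewise, $y^k$ matches $Q$ if its type is within $2\eta$ of $Q$. A *block* is a feedback code of fixed length $N$ whose decoder may declare an erasure.

*Definition 4 (Exit Block for $V$):* The encoder ignores the message and repeats an input $x$ that maximizes $D(V_x\|W_x)$. The decoder outputs message $1$ if $y^N$ matches $V_x$, and erases otherwise.

*Definition 5 (Veto Block for $V$):* The parameters are an input distribution $P$, a fraction $\lambda\in(0,1)$ and an integer $J$. Let $b$ maximize $D(PV\|W_b)$, and let $(a,a')$ maximize $D(V_a\|W_{a'})$.

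The block has $J$ data segments of length $k=\lfloor\lambda N/J\rfloor$ and a final segment of length $N-Jk$. The message is $m=(m_1,\dots,m_J)$, where each $m_j$ is an index into a codebook from Proposition 2.

- After data segment $j$, the decoder sets $\hat m_j$ to the smallest $i$ for which $u(i)$ and the output of that segment match $P\times V$. If there is none, $\hat m_j=0$.
- In data segment $j$, the encoder sends $u(m_j)$ if all earlier parts were decoded correctly. Otherwise it repeats $b$.
- In the final segment, the encoder repeats $a$ if $\hat m=m$, and $a'$ otherwise.
- The decoder outputs $\hat m$ if no $\hat m_j$ is $0$ and the final segment matches $V_a$. Otherwise it erases.

*Definition 6 (Sequential Channel Matching Code):* The code has a finite list of channels, each with an exit block or a veto block. A round sends every input $\lceil\sqrt n\rceil$ times, forms the empirical channel $\hat V$, and runs the block of a listed channel near $\hat V$. Rounds are repeated until a block does not erase.

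Stopping on a match comes from [7], and the final confirmation segment comes from [6]. Choosing a code from a short training sequence is used in [15]. Interrupting data transmission to reject an earlier decision is due to Kudryashov [18]; see also [19].

Under any channel, the estimate is usually accurate and the first round ends in a decision. Under $W$, the estimate is wrong with a probability that is not exponentially small. Every listed block must therefore be reliable under $W$ on its own.

For a target exponent $E$, the exit block achieves this when $\Delta(V)>E$. The difficulty lies with channels having $\Delta(V)\le E$. Their capacity can be barely above $R$, which leaves little time for confirmation. The next lemma shows that a suitable input distribution makes up the shortfall during the data segments.

*Lemma 1:* Let $\Delta(V)\le E<E_{\rm H}(R)$ and $K(V)<\infty$. There is a $P$ with $I(P,V)\ge R$ such that $\lambda_0=R/I(P,V)$ satisfies
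$$\lambda_0D(V\|W|P)+(1-\lambda_0)K(V)\ge E. \tag{3}$$

*Proof:* Write $K=K(V)$ and $D_x=D(V_x\|W_x)$. By (2), $D_x\le E<K$, so
$$\theta_x=\frac{K-E}{K-D_x}\in(0,1].$$
Let $P$ maximize the continuous function $F(P)=I(P,V)-R\sum_xP(x)/\theta_x$, and put $Q=PV$. The derivative of $F$ at $P$ towards the point mass at $x$ is $D(V_x\|Q)-R/\theta_x-F(P)$. It cannot be positive, so
$$F(P)\ge D(V_x\|Q)-R/\theta_x\qquad\text{for all }x. \tag{4}$$

Define a channel $U$ by $U_x=\theta_xV_x+(1-\theta_x)Q$. Since $Q$ is a mixture of rows of $V$, convexity gives $D(Q\|W_x)\le K$, and then
$$D(U_x\|W_x)\le\theta_xD_x+(1-\theta_x)K=E.$$
By (2), $C(U)\ge R$. Using convexity again,
$$R\le C(U)\le\max_xD(U_x\|Q)\le\max_x\theta_xD(V_x\|Q).$$
So the right side of (4) is nonnegative for some $x$, and $F(P)\ge0$. That is,
$$I(P,V)\ge R\,\frac{K-D(V\|W|P)}{K-E}\ge R.$$
The first inequality rearranges to (3). ∎

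**Theorem 1:** For every DMC $W$, every $0<R<C(W)$ and every $\kappa\in[1,\infty)$,
$$E^*(R,\kappa)=\min\big\{E_{\rm B}(R),\ \kappa E_{\rm H}(R/\kappa)\big\}.$$
In particular, under expected-stopping-time universality,
$$E^*(R,1)=E_{\rm H}(R).$$
Sequential channel matching codes achieve these exponents.

*Remark 2:* Theorem 1 gives the worst-case mean delay that Burnashev's exponent requires. That exponent is attainable exactly when $\kappa E_{\rm H}(R/\kappa)\ge E_{\rm B}(R)$.

*Remark 3:* The codes stop in the first round with probability tending to one, uniformly in $V$ and $m$. For $\kappa=1$, one round is thus a code of length at most $n$ whose erasure probability vanishes on every DMC. Its undetected-error exponent on $W$ is arbitrarily close to $E_{\rm H}(R)$.

*Remark 4 (Benefit of sequentiality):* Block codes with feedback cannot exceed $E_{\rm sp}$ [2]. Sequentiality therefore gives a strict gain wherever $E_{\rm H}>E_{\rm sp}$, at no cost in mean delay on any DMC. Appendix D shows that this gain typically persists near capacity, and that $E_{\rm H}/E_{\rm sp}$ can be arbitrarily large.

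### B. Stop Feedback

*Definition 7 (Sequential List Code):* Let $0<r<t<R\le H(P)$, and take the codebook of Proposition 2 with $k=n-1$. In each round the encoder sends $u(m)$. The decoder lists the codewords whose empirical mutual information with that round's output is at least $t$. If the list has two or more entries, it requests another round. Otherwise it stops and outputs the entry, or message $1$ if the list is empty.

This rule is a variant of the universal erasure decoders in [17, Chapter 10]. It does not depend on $W$.

**Theorem 2:** Let $R>0$ and $\kappa=1$.

1. For every stop-feedback family of rate $R$ satisfying (1), there is a $P$ such that $e(W)\le E_{\rm sp}(R,P,W)$ for all $W$.
2. The sequential list codes have rate $r$, satisfy (1) for large $n$, and have $e(W)\ge E_{\rm sp}(R,P,W)$ for all $W$.

Consequently, $E^*_{\rm stop}(R)=E_{\rm sp}(R)$.

*Remark 5:* Let $W$ have two rows $P_0,P_1$, and let $P=(\frac1{1+\alpha},\frac\alpha{1+\alpha})$. As $R\downarrow0$,
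$$(1+\alpha)E_{\rm sp}(R,P,W)\to\min_Q\{D(Q\|P_0)+\alpha D(Q\|P_1)\}=D_{\frac\alpha{1+\alpha}}(P_1\|P_0).$$
The Rényi exponent of [7] is therefore the zero-rate end of this curve.

### C. Quantum Hypothesis Testing

Let $\rho_0,\rho_1$ be states on a finite-dimensional Hilbert space, and let $D(\sigma\|\rho)=\operatorname{tr}\sigma(\log\sigma-\log\rho)$. A sequential test receives copies of a state one at a time, and may store them and measure them jointly. At a random time $\tau$ it announces $\delta\in\{0,1\}$. On copies of $\sigma$, the event $\{\tau\le n,\ \delta=\theta\}$ then has probability $\operatorname{tr}T\sigma^{\otimes n}$ for some operator $0\le T\le\mathbb 1$.

A pair $(e_0,e_1)\in(0,\infty)^2$ is *universally achievable* if there are tests with $\mathbb E_\sigma[\tau]\le n$ for every state $\sigma$, and with error exponent at least $e_\theta$ under $\rho_\theta$. The problem with the constraint imposed only at $\rho_0$ and $\rho_1$ is treated in [20].

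**Theorem 3:** The pair $(e_0,e_1)$ is universally achievable if and only if every state $\sigma$ satisfies
$$D(\sigma\|\rho_0)\ge e_0\quad\text{or}\quad D(\sigma\|\rho_1)\ge e_1. \tag{5}$$
For distinct full-rank states, the largest achievable value of $\min\{e_0,e_1\}$ is
$$-\min_{0\le s\le1}\log\operatorname{tr}\exp\big(s\log\rho_0+(1-s)\log\rho_1\big). \tag{6}$$

*Remark 6:* The fixed-length optimum is $-\min_s\log\operatorname{tr}\rho_0^s\rho_1^{1-s}$ [21], [22], and its minimizer lies in $(0,1)$. The Golden–Thompson inequality is strict for non-commuting matrices [23]. Hence (6) is strictly larger exactly when $\rho_0$ and $\rho_1$ do not commute. The variational expression behind (5) is compared with the fixed-length exponents in [24].

## V. PROOF OF CONVERSE

Both coding converses follow from one lemma. It adapts Haroutunian's change of measure [11] to a random decoding time.

*Lemma 2:* Suppose $V_x\ll W_x$ and $V_x\ll Q$ for all $x$. Let $N\in\mathbb N$, and let $\mathcal M$ be a set of messages with $\mathbb E_{V,m}[\tau]\le N$. Suppose that for every $m\in\mathcal M$ and every output sequence,
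$$\sum_{k=1}^ND(V_{X_k}\|Q)\le NA,\qquad\sum_{k=1}^ND(V_{X_k}\|W_{X_k})\le NB.$$
Then for each $\epsilon>0$ there is a $c>0$, depending only on $V,W,Q,\epsilon$, such that
$$\frac1{|\mathcal M|}\sum_{m\in\mathcal M}\mathbb P_{W,m}\{\delta\ne m\}\ge e^{-N(B+\epsilon)}\Big(\frac1{N+1}-2e^{-cN}-\frac{e^{N(A+\epsilon)}}{|\mathcal M|}\Big).$$

*Proof:* Run the encoder until time $N$ even if the decoder has stopped. By Markov's inequality,
$$\mathbb P_{V,m}\{\tau\le N\}\ge1-\frac N{N+1}=\frac1{N+1}. \tag{7}$$
Let $G_m$ be the set of $y^N$ that satisfy both
$$\mathbb P_{V,m}(y^N)\le e^{N(A+\epsilon)}Q^{\otimes N}(y^N),\qquad \mathbb P_{V,m}(y^N)\le e^{N(B+\epsilon)}\mathbb P_{W,m}(y^N).$$
Under $\mathbb P_{V,m}$, the two log-likelihood ratios have bounded increments. Their conditional means are $D(V_{X_k}\|Q)$ and $D(V_{X_k}\|W_{X_k})$. Azuma's inequality gives $\mathbb P_{V,m}(G_m)\ge1-2e^{-cN}$.

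The sets $\{\tau\le N,\ \delta=m\}\subseteq\mathcal Y^N$ are disjoint. The first inequality defining $G_m$ therefore gives
$$\sum_{m\in\mathcal M}\mathbb P_{V,m}\big(G_m\cap\{\tau\le N,\ \delta=m\}\big)\le e^{N(A+\epsilon)}.$$
Hence the average of $\mathbb P_{V,m}(G_m\cap\{\tau\le N,\ \delta\ne m\})$ is at least the bracket in the lemma. The second inequality defining $G_m$ transfers this bound to $W$. ∎

### A. With Full Feedback

Take any $V$ with $C(V)<R/\kappa$ and $\Delta(V)<\infty$. Its capacity-achieving output distribution $Q$ satisfies $D(V_x\|Q)\le C(V)$ for all $x$. Apply Lemma 2 to all messages, with $N=\lceil\kappa n\rceil$, $A=C(V)$, $B=\Delta(V)$, and $\epsilon$ so small that $\kappa(A+\epsilon)<R$.

The bracket is at least $1/(2N+2)$ for large $n$, so $e(W)\le\kappa(\Delta(V)+\epsilon)$. Optimizing over $\epsilon$ and $V$ gives $e(W)\le\kappa E_{\rm H}(R/\kappa)$. Proposition 1 gives $e(W)\le E_{\rm B}(R)$.

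### B. With Stop Feedback

Some set $\mathcal M_n$ of at least $M_n(n+1)^{-|\mathcal X|}$ messages has codewords whose first $n$ symbols share a type $P_n$. Pass to a subsequence on which $P_n\to P$. These choices do not involve $W$.

Given $W$, take $V$ with $I(P,V)<R$ and $D(V\|W|P)<\infty$. We may assume $V_x=W_x$ whenever $P(x)=0$. Choose a full-support $Q$ near $PV$ and a small $\epsilon>0$ such that $D(V\|Q|P)+2\epsilon<R$.

For large $n$ in the subsequence, Lemma 2 applies to $\mathcal M_n$ with $N=n$, $A=D(V\|Q|P)+\epsilon$ and $B=D(V\|W|P)+\epsilon$. Restricting to $\mathcal M_n$ costs only a polynomial factor, so $e(W)\le D(V\|W|P)+2\epsilon$. Optimizing over $\epsilon$ and $V$ proves part 1 of Theorem 2.

### C. For Quantum Hypothesis Testing

We use the exponential strong converse [25]: if $g>D(\sigma\|\rho)$, $0\le T_n\le\mathbb 1$ and $\operatorname{tr}T_n\rho^{\otimes n}\le e^{-ng}$ for large $n$, then $\operatorname{tr}T_n\sigma^{\otimes n}$ decays exponentially.

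Suppose $(e_0,e_1)$ is universally achievable and some $\sigma$ violates (5). For each $\theta$, the event $\{\tau\le n,\ \delta=1-\theta\}$ is an error under $\rho_\theta$. By the strong converse, both events have exponentially small probability under $\sigma$. So does their union $\{\tau\le n\}$. But $\mathbb E_\sigma[\tau]\le n$ forces its probability to be at least $1/(n+1)$, as in (7), which is a contradiction.

## APPENDIX

### A. Achievability with Full Feedback

*1) Method of Types:* Send a fixed $u^k$ over $W$. For any set $\mathcal S$ of joint distributions, the joint type of $(u^k,Y^k)$ lies in $\mathcal S$ with probability at most [17, Chapter 2]
$$(k+1)^{|\mathcal X||\mathcal Y|}\exp\Big(-k\inf_{S\in\mathcal S}D(S\|S_X\times W)\Big). \tag{8}$$

*Lemma 3:* Fix $P$ and $V$.

(a) Let $A<D(V\|W|P)$ be real. For all small $\eta$, all large $k$ and every $u^k$, the pair $(u^k,Y^k)$ matches $P\times V$ with probability at most $e^{-kA}$ under $W$.

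(b) Fix $\eta>0$. If the type of $u^k$ tends to $P$, the probability of a match under $V'$ tends to one, uniformly over $\|V'-V\|<\eta$.

*Proof:* Part (a) follows from (8) and the lower semicontinuity of $S\mapsto D(S\|S_X\times W)$. In part (b), the expected joint type is within $\eta+o(1)$ of $P\times V$. Each entry of the joint type has variance at most $1/k$, so Chebyshev's inequality applies. ∎

Taking $P$ to be a point mass gives the same statements for a constant input and the event that $Y^k$ matches a distribution $Q$.

*2) Performance of the Blocks:* Call $V$ *$(r,g)$-covered* if there are an $\eta>0$ and, for all large $N$, blocks of length $N$ with at least $e^{Nr}$ messages such that:

- under $W$, every message leads to a wrong non-erased output with probability at most $e^{-Ng}$;
- under $V'$, the erasure probability tends to zero, uniformly over messages and over $\|V'-V\|<\eta$.

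*Lemma 4:*

(a) If $g<\Delta(V)$, then $V$ is $(r,g)$-covered for every $r$.

(b) If $0<\lambda<1$, $0<r<\lambda I(P,V)$ and
$$g<\lambda\min\{D(V\|W|P),\ \Delta(PV)\}+(1-\lambda)K(V), \tag{9}$$
then $V$ is $(r,g)$-covered.

*Proof:* Part (a) is Lemma 3 applied to the exit block.

For (b) we use the veto block. Choose $r/\lambda<r'<t<I(P,V)$, and take the codebook of Proposition 2 for $(r',t)$. For large $N$ there are at least $e^{Jkr'}\ge e^{Nr}$ messages. Choose real numbers $A<\min\{D(V\|W|P),\Delta(PV)\}$ and $B<K(V)$, and an integer $J$, such that
$$g<\lambda(1-1/J)A+(1-\lambda)B. \tag{10}$$
Take $\eta$ so small that every pair matching $P\times V$ has empirical mutual information at least $t$. By Lemma 3(a), we may also assume the following bounds under $W$, for large $N$:

- a transmitted codeword and its output match $P\times V$ with probability at most $e^{-kA}$;
- the output of a data segment with constant input $b$ matches $PV$ with probability at most $e^{-kA}$;
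- the output of the final segment with constant input $a'$ matches $V_a$ with probability at most $e^{-(N-Jk)B}$.

*Errors.* Fix $m$. Let $F_j$ be the event that the block does not erase and that $j$ is the first index with $\hat m_j\ne m_j$. On $F_j$, the input is a fixed sequence: $u(m_1),\dots,u(m_j)$, then $b$ in the remaining data segments, then $a'$. The probability of $F_j$ can therefore be computed with this input, under which the segments are independent.

On $F_j$, each of the first $j-1$ segments matches $P\times V$ with the transmitted codeword. Each of the last $J-j$ data segments matches $P\times V$ with some codeword, so its output matches $PV$. The final output matches $V_a$. Ignoring segment $j$, we get
$$\sum_{j=1}^J\mathbb P_{W,m}(F_j)\le Je^{-(J-1)kA-(N-Jk)B}.$$
By (10), this is at most $e^{-Ng}$ for large $N$.

*Erasures.* Let $\|V'-V\|<\eta$. Consider the event that $u(m_j)$ is the only matching codeword in each data segment $j$, and that the final output matches $V_a$. On this event there is no erasure, and the input is $u(m_1),\dots,u(m_J),a,\dots,a$. With this input, Lemma 3(b) and Proposition 2 show that its probability tends to one, uniformly in $m$ and $V'$. ∎

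*3) Every Channel Is Covered:*

*Lemma 5:* Let $0<r<R<C(W)$. If $0<g<E_{\rm H}(R)$, every $V\in\mathcal V$ is $(r,g)$-covered. If $g<E_{\rm B}(R)$, then $W$ is $(r,g)$-covered.

*Proof:* For the first claim, pick $E$ with $g<E<E_{\rm H}(R)$. If $\Delta(V)>E$, use Lemma 4(a). Otherwise $C(V)\ge R$ by (2), and there are two cases.

If $K(V)=\infty$, use Lemma 4(b) with a capacity-achieving $P$ and any $\lambda\in(r/R,1)$.

If $K(V)<\infty$, take $P$ and $\lambda_0$ from Lemma 1, and choose $r/I(P,V)<\lambda<\lambda_0$. Since $K(V)>D(V\|W|P)$, inequality (3) still holds with $\lambda$ in place of $\lambda_0$. By (2), we also have $\lambda\Delta(PV)+(1-\lambda)K(V)>E$. So the right side of (9) is at least $E>g$.

For the second claim, use Lemma 4(b) with $V=W$, a capacity-achieving $P$, and $\lambda=R/C(W)$. ∎

*4) Expected-Stopping-Time Universality:* Fix $0<E<\min\{E_{\rm B}(R),\kappa E_{\rm H}(R/\kappa)\}$ and $\epsilon\in(0,1)$.

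By Lemma 5, $V^0=W$ is $((1-\epsilon)R,E)$-covered, with some radius $\eta_0$. We use its block with length $\lfloor(1-\epsilon)n\rfloor$.

By Lemma 5 at rate $R/\kappa$, every channel is $((1-\epsilon)R/\kappa,E/\kappa)$-covered. By compactness, there are channels $V^1,\dots,V^L$ with radii $\eta_1,\dots,\eta_L$ such that the open balls of radii $\eta_i/2$ around them cover $\mathcal V$. We use their blocks with length $\lfloor(1-\epsilon)\kappa n\rfloor$.

Every block supports $M_n=\lfloor e^{(1-\epsilon)^2nR-R}\rfloor$ messages. Any output outside this message set is replaced by message $1$. In each round, the code selects the smallest $i\ge0$ with $\|\hat V-V^i\|<\eta_i/2$.

By Chebyshev's inequality, $\|\hat V-V\|<\min_i\eta_i/2$ with probability tending to one, uniformly in the true channel $V$. On that event, $\|V-V^i\|<\eta_i$ for the selected $i$. Since there are finitely many blocks, there is a sequence $\gamma_n\to0$ with two properties:

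- for all $V$ and $m$, each round erases with probability at most $\gamma_n$, given the earlier rounds;
- under $W$, the first round selects $i\ne0$ with probability at most $\gamma_n$.

The expected number of rounds is thus at most $1/(1-\gamma_n)$. Each round lasts at most $\ell_n=(1-\epsilon)\kappa n+|\mathcal X|\lceil\sqrt n\rceil$. For large $n$,
$$\mathbb E_{V,m}[\tau]\le\frac{\ell_n}{1-\gamma_n}\le\kappa n,$$
$$\mathbb E_{W,m}[\tau]\le(1-\epsilon)n+|\mathcal X|\lceil\sqrt n\rceil+\gamma_n\ell_n+\frac{\gamma_n\ell_n}{1-\gamma_n}\le n.$$
This proves (1).

*5) Error Exponent:* Under $W$, whichever block is selected, a round gives a wrong output with conditional probability at most $e^{-(1-\epsilon)nE+E}$. Hence
$$\pi(\Phi_n,W)\le\frac{e^{-(1-\epsilon)nE+E}}{1-\gamma_n}.$$
Now let $\epsilon\downarrow0$ and $E\uparrow\min\{E_{\rm B}(R),\kappa E_{\rm H}(R/\kappa)\}$, sufficiently slowly with $n$. The resulting family has rate $R$ and the claimed exponent.

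The formula for $\kappa=1$ also needs $E_{\rm H}(R)\le E_{\rm B}(R)$. This is trivial if $K(W)=\infty$. Otherwise, Lemma 1 with $V=W$ shows that every $0\le E<E_{\rm H}(R)$ satisfies
$$E\le\Big(1-\frac{R}{I(P,W)}\Big)K(W)\le E_{\rm B}(R).$$
This completes the proof of Theorem 1. ∎

### B. Achievability with Stop Feedback

A repetition requires a wrong codeword on the list. By Proposition 2, this has probability at most $\gamma_n=e^{-(n-1)(t-r)/4}$ for every channel and message. So $\mathbb E_{V,m}[\tau]\le(n-1)/(1-\gamma_n)\le n$ for large $n$.

A round can give a wrong output only if the transmitted codeword is missing from the list. Apply (8) to the joint distributions with input marginal $P_{n-1}$ and mutual information below $t$. By compactness and lower semicontinuity, the exponent of this event is at least
$$\inf_{V:\,I(P,V)\le t}D(V\|W|P)\ge E_{\rm sp}(R,P,W).$$
The expected number of rounds is bounded, so part 2 of Theorem 2 follows.

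If $H(P)<R$, then $E_{\rm sp}(R,P,W)=0$, and such $P$ can be ignored. For fixed $W$ and any other $P$, let $r\uparrow R$ sufficiently slowly with $n$. Optimizing over $P$ gives $E^*_{\rm stop}(R)\ge E_{\rm sp}(R)$. ∎

### C. Achievability for Quantum Hypothesis Testing

We use the following theorem of [26]. If $D(\sigma\|\rho)>g$, then for some $k$ there is a finite-outcome measurement on $k$ copies whose outcome distributions under $\sigma^{\otimes k}$ and $\rho^{\otimes k}$ have relative entropy greater than $kg$.

Assume (5), fix $\epsilon\in(0,1)$, and put $N=\lfloor(1-\epsilon)n\rfloor$. For each $\sigma$, choose $\theta$ with $D(\sigma\|\rho_\theta)\ge e_\theta$. Take such a measurement for $\rho=\rho_\theta$ and $g=(1-\epsilon)e_\theta$.

The block for $\sigma$ applies this measurement to $\lfloor N/k\rfloor$ groups of copies. It announces $1-\theta$ if the outcomes match their distribution under $\sigma$, and erases otherwise. It is never wrong under $\rho_{1-\theta}$. By Lemma 3(a), for small $\eta$ and large $N$, it is wrong under $\rho_\theta$ with probability at most $e^{-Ng}$. By Lemma 3(b), its erasure probability vanishes uniformly on a neighborhood of $\sigma$.

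The state space is compact, so finitely many such blocks suffice. Each round estimates the state by an informationally complete measurement on $\lceil\sqrt n\rceil$ copies. This estimate is uniformly consistent, and the round selects a block from it as in Appendix A4.

The erasure probability of a round then vanishes uniformly over all states, so $\mathbb E_\sigma[\tau]\le n$ for large $n$. The error exponents are at least $(1-\epsilon)^2e_\theta$. Letting $\epsilon\downarrow0$ slowly proves achievability.

By (5), the best symmetric exponent is $\min_\sigma\max_\theta D(\sigma\|\rho_\theta)$. By the minimax theorem, this equals
$$\max_{0\le s\le1}\min_\sigma\big\{sD(\sigma\|\rho_0)+(1-s)D(\sigma\|\rho_1)\big\}.$$
The Gibbs variational principle evaluates the inner minimum and gives (6). ∎

### D. Benefit of Sequentiality

That $E_{\rm H}$ can exceed $E_{\rm sp}$ is known [11], [13]. The following two calculations measure the resulting gain.

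*1) One Noisy Input:* Suppose every row of $W$ except $W_{x_0}$ is a point mass, and $E_{\rm H}(R)<\infty$. Any $V$ with $\Delta(V)<\infty$ agrees with $W$ off $x_0$, so $D(V\|W|P)=P(x_0)\Delta(V)$. Moreover, $E_{\rm sp}(R,P,W)=0$ when $I(P,W)<R$. Hence, for $0<R<C(W)$,
$$E_{\rm sp}(R)\le p(R)E_{\rm H}(R),\qquad p(R)=\max\{P(x_0):I(P,W)\ge R\}<1.$$

For a Z-channel with crossover probability in $(0,1)$, we have $0<E_{\rm H}(R)<\infty$ at all these rates, so the gain is always strict.

Now add $d$ noiseless inputs, each with its own output. The capacity exceeds $\log(d+1)$, and $E_{\rm H}$ is finite above that rate. The capacity-achieving distribution gives the Z-channel total weight at most $2/(d+2)$. Therefore
$$\liminf_{R\uparrow C(W)}\frac{E_{\rm H}(R)}{E_{\rm sp}(R)}\ge\frac{d+2}2,$$
which is unbounded in $d$.

*2) Rates Near Capacity:* Suppose $W$ has a unique capacity-achieving distribution $P$. Let $\imath(x,y)=\log\frac{W_x(y)}{PW(y)}$, and let $v_x$ be the variance of $\imath(x,Y)$ under $W_x$. Assume $\sum_xP(x)v_x>0$.

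For $V$ with $\Delta(V)<\infty$, the variational bound on mutual information and the Cauchy–Schwarz inequality give
$$C(V)\ge\sum_{x,y}P(x)V_x(y)\,\imath(x,y)\ge C(W)-\sum_xP(x)\sqrt{v_x\,\chi^2(V_x\|W_x)}.$$
On a finite alphabet, $\chi^2(V_x\|W_x)\le(2+o(1))\Delta(V)$ as $\Delta(V)\to0$. Hence, as $\epsilon\downarrow0$,
$$E_{\rm H}(C(W)-\epsilon)\ge\frac{(1-o(1))\,\epsilon^2}{2\big(\sum_xP(x)\sqrt{v_x}\big)^2}.$$
On the other hand, it is known [27] that
$$E_{\rm sp}(C(W)-\epsilon)=\frac{(1+o(1))\,\epsilon^2}{2\sum_xP(x)v_x}.$$
By Jensen's inequality, $E_{\rm H}/E_{\rm sp}$ stays bounded away from one near capacity whenever $v_x$ is not constant on the support of $P$.
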